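# A Square-Root Law for Distinct Counts and Distinct Quantiles over Historical and Streaming Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stream warehouse has a small memory and a large disk, and it can afford far less than one disk access per arriving element. We determine how accurately it can count the distinct keys in the union of its historical and streaming data, and find their quantiles. Consider $N$ keys of $\Theta(\log N)$ bits, a memory of $M$ words, blocks of $B$ words, and a budget of $\lambda N/B$ disk accesses. Let $K=\min\{B/\lambda,\,N/M\}$. For queries that make $O(\log^3N)$ accesses and succeed with probability $2/3$ on any fixed stream, the optimal additive error is
$$\Theta\left(\sqrt{\frac N\lambda\cdot\frac{\log K}{\log N}}\right).$$
This holds when the budget covers a constant number of sorts of the data, memory holds $\Omega(\log N)$ blocks, and $K=\Omega(\log^6N)$, all with large enough constants. The lower bound is in the cell-probe model. Under the same conditions, the optimal deterministic error is $\Theta(N/\lambda)$. If also $\lambda=\Omega(\log^2N)$ and $B\le\sqrt N$, the error $\sqrt{N/\lambda}$ is optimal, up to logarithmic factors, for every nonlinear frequency aggregate with bounded increments.

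## 1 Introduction

Let $x_1,x_2,\dots$ be a stream of keys from an ordered universe, and let $S_t$ be the *set* $\{x_1,\dots,x_t\}$. Write $\mathrm{rank}(y)$ for the number of keys of $S_t$ that are at most $y$.

**DEFINITION 1.** *The distinct count at time $t$ is $|S_t|$. For $0<\phi\le1$, a distinct $\phi$-quantile with error $E$ is a key $y\in S_t$ with $\big|\mathrm{rank}(y)-\phi|S_t|\big|\le E$.*

These queries arise whenever the same user, flow or record can be reported more than once. Sketches answer them from main memory, but only to within a fraction of the whole history.

Singh, Srivastava and Tirthapura [21] observed that a system that archives its stream need not accept such errors. For ordinary quantiles, where duplicates count separately, they combined a sketch of the current batch with sorted runs on disk. Their error depends on the batch size alone, and each element is merged only logarithmically often. They closed by asking about other classes of aggregates, and about the tradeoff among accuracy, memory and disk accesses.

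Their method works because ranks add up across the parts of a multiset. Ranks in a set union do not. An arrival contributes only if it is absent from the history, and there are too few disk accesses to look up every arrival. We determine the price of this uncertainty up to a constant factor.

### 1.1 Problem

The stream has at most $N$ elements, where $N$ is known and sufficiently large. Keys and disk addresses are words of $w$ bits, with $3\log_2N\le w=O(\log N)$. Memory holds $M\ge B$ words. An I/O reads or writes a block of $B$ words. Computation is free.

An algorithm has *amplification* $\lambda\ge1$ if it processes every stream in at most $\lambda N/B$ expected I/Os, the cost of $\lambda$ scans. It has *query cost* $q$ if a query takes at most $q$ expected I/Os. It has *error* $E$ if, for every fixed stream and query, the answer has error at most $E$ with probability at least $2/3$. Define
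$$K_q=\min\left\{\frac B\lambda,\ \frac N{M+qB}\right\},\qquad K=K_0 .$$
Roughly, $1/K$ is the fraction of arrivals that can be checked against the history at once, either by a disk lookup or in memory.

In [21], data reaches the warehouse only at the end of a time step. Here the disk may be used at any moment, and our algorithms need this freedom. Our lower bounds cover both settings, since logging the current batch adds only one to $\lambda$.

Our upper bounds assume, for a sufficiently large constant $c_0$,
$$M\ge c_0wB,\qquad \lambda\ge c_0\log_{M/B}N,\qquad K\ge w^2. \tag{1}$$
Our lower bounds assume only $K_q\ge w^2$. They allow arbitrary encodings of the data and a free read-only random string.

### 1.2 Contributions

- **An algorithm.** Under (1), distinct counts and distinct quantiles can be maintained with error $O(\sqrt{N\log K/(\lambda w)})$. A count takes no I/O, and a quantile takes $O(w^3)$ I/Os (Theorem 1).

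- **A matching lower bound.** If $K_q\ge w^2$, every algorithm for either query has error $\Omega(\sqrt{N\log K_q/(\lambda w)})$ (Theorem 2). Under (1) with $K\ge w^6$ and $q=O(w^3)$, we have $K_q\ge\sqrt K$, so the bounds match. If moreover $K=N^{\Omega(1)}$, the optimal error is $\Theta(\sqrt{N/\lambda})$, and memory size affects only the constant.

- **The deterministic tradeoff.** Without randomness, the error is $O(N/\lambda)$ under (1), and $\Omega(N/\lambda)$ if $K_q\ge w^2$ (Theorem 3).

- **Other aggregates.** The randomized lower bound holds for $\sum_xg(f_x)$, where $f_x$ is the frequency of $x$ and $g$ is any fixed nonlinear function with $g(0)=0$. If $g$ has bounded increments, we match it up to logarithmic factors, assuming (1), $\lambda\ge c_0w^2$ and $B\le\sqrt N$ (Theorem 4).

For comparison with [21], take $T$ time steps of $m$ elements each and a target error of $\epsilon m$. Suppose (1) holds and $M+qB\le N/w^2$. Deterministic distinct quantiles require $\lambda=\Omega(\min\{T/\epsilon,\,B/w^2\})$. With randomness, a constant number of sorts suffices once $m\ge cT/\epsilon^2$ for a suitable constant $c$.

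### 1.3 Related Work

The closest lower bound is due to Hu, Tao, Yang, Zhang and Zhou [14]. They consider Las Vegas structures of polynomial size for the *exact* distinct count, with $N$ polynomial in $B$. They show that an amortized insertion cost of $o(1/\log B)$ forces a query cost of $\Omega(N/(B\log B))$. In a range of costs that is narrower by logarithmic factors, we show that even approximation is impossible below a polynomial threshold, and we find that threshold. We know of no earlier matching bounds for the approximate problem.

Without a disk, the space needed for distinct counting is known [16, 17]. With a disk, there are update–query tradeoffs for membership [15], and buffered methods for frequency estimation [11] and heavy hitters [4].

Our algorithm uses several known ideas. These are bitmap counting [23], the martingale estimator of Cohen and Ting [6, 22], inverse-probability weighting [13], and splitting keys into small buckets to limit the independence needed [7]. MESHJOIN [20] shares a cyclic scan of a disk-resident table among waiting stream elements. The difference estimators of Woodruff and Zhou [24] treat parts of a stream with different accuracies. Here a partly completed cyclic scan supplies the samples for all accuracies at once.

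Our lower bound uses the epochs of Fredman and Saks [10] and the usual simulation of a data structure by an asymmetric protocol [19, 9]. Lemma 7 adapts the correlation bound of Hadar, Liu, Polyanskiy and Shayevitz [12], which builds on [18], so that the two players' bits have different prices. Its conditioning on coordinates comes from [3]. Lemma 10 combines $L$ epochs at a loss of $\sqrt L$. This resembles advanced composition in differential privacy [8], but it needs a different proof, because each epoch is described by a different protocol.

## 2 Approach

One simple method merges new keys into the deduplicated history every $N/\lambda$ arrivals. Its answers are stale by $N/\lambda$. Another checks a $1/K$ sample of the keys immediately. Using the first for old data and the second for recent data gives error about $\sqrt{NK/\lambda}$. We will replace the factor $K$ by $(\log K)/w$.

**Intuition.** Store the history in hash order and sweep over it once every $P$ arrivals. Each arrival waits until the sweep reaches it. An element of age $a<P$ has then been checked with probability $a/P$. Weighting the checked elements by $P/a$ gives variance about $\sum_aP/a$. The immediate sample covers ages below $P/K$, so this sum is $O(P\log K)$. A lossy representation with $O(1)$ bits per key lets us take $P\approx N/(\lambda w)$. Two slower and more accurate sweeps keep its noise from accumulating.

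Throughout this section we assume (1) and round $K$ down to a power of two, $K=2^k$. We obtain amplification $O(\lambda)$. Running the method with $\lambda$ divided by a constant then gives amplification $\lambda$.

### 2.1 Processing Historical Data

Choose powers of two $\ell\in[w,2w)$ and $Z\in[6N/\ell,12N/\ell)$. A hash function $h$ maps keys to $Z$ *buckets*, numbered from zero.

There are three tables, with parameters $\rho_1=2$, $\rho_2\in[w,2w)$ and $\rho_3\in[N,2N)$, all powers of two. In table $i$, each bucket has $\rho_i\ell$ *slots*, and a hash function $h_i$ maps keys to slots. The four hash functions are independent, and each is $2\ell$-wise independent. They occupy $O(w)$ words.

To *apply* $x_s$ to table $i$, inspect slot $h_i(x_s)$ of bucket $h(x_s)$. Suppose the bucket has $r$ marked slots. If $r<\ell$ and the inspected slot is unmarked, mark it and give position $s$ the *credit*
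$$c_s^i=\frac{\rho_i\ell}{\rho_i\ell-r}.$$
Otherwise $c_s^i=0$. Elements of the same bucket are always applied in order of arrival.

A bucket is a subset of at most $\ell$ out of $\rho_i\ell$ slots, so it fits in $O(\ell\log\rho_i)$ bits. Table $i$ therefore takes $O(N\log\rho_i)$ bits.

Fix the stream. Call a bucket *overfull* if more than $\ell$ distinct keys hash to it. Some bucket is overfull with probability at most
$$Z\binom N{\ell+1}Z^{-(\ell+1)}\le Z2^{-\ell}\le1/N.$$
Let $\nu_s=1$ if $x_s$ is the first occurrence of its key, and $\nu_s=0$ otherwise. For the error analysis only, redefine $c_s^i=\nu_s$ in overfull buckets. This changes the output with probability at most $1/N$.

**LEMMA 1.** *If $\nu_s=0$ then $c_s^i=0$. Conditioned on $h$, the credits are pairwise uncorrelated, with $\mathbf E\,c_s^i=\nu_s$ and $\mathrm{Var}\,c_s^i\le1/(\rho_i-1)$.*

**PROOF.** Credits in overfull buckets are constants, so consider the other buckets. A repeated key finds its slot marked.

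Any two such buckets hold at most $2\ell$ keys, on which $h_i$ is fully independent. Hence credits in different buckets are pairwise independent. So are credits in different tables.

Within a bucket, condition on the slots of all earlier keys. A new key finds an unmarked slot with some probability $p\ge1-1/\rho_i$, and then earns $1/p$. Its conditional mean is $1$, so it is uncorrelated with the earlier credits. Its conditional variance is $1/p-1\le1/(\rho_i-1)$. $\square$

### 2.2 Processing Streaming Data

Let $P_i$ be the largest power of two that is at most $N\log_2\rho_i/(\lambda w)$. Then $P_1<P_2<P_3$ and $P_1\le Z$. Also
$$P_1\ge\frac{KM}{2\lambda w}\ge\frac{KB}{2\lambda}\ge K.$$
Bucket $z$ of table $i$ is *due* at all times congruent to $\lfloor zP_i/Z\rfloor$ modulo $P_i$. Each table has an external priority queue of elements waiting to be applied.

We also keep an *eager copy* of the first $Z/K$ buckets of table 1. It takes $O(N/K)$ bits. It is stored in memory if $N/M\le B/\lambda$, and on disk otherwise.

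> **Algorithm 1: arrival of $x_t$**
>
> 1. If $h(x_t)<Z/K$, apply $x_t$ to the eager copy.
> 2. For $i=1,2,3$, insert $x_t$ into queue $i$ with lexicographic priority $(t',h(x_t),t)$. Here $t'\ge t$ is the next time its bucket is due in table $i$.
> 3. For $i=1,2,3$, extract the elements of queue $i$ that are due at time $t$, and apply them to table $i$ in priority order.

The eager copy produces the same credits as table 1, without waiting. Let $d_s$ be the waiting time of $x_s$ in queue 1. It is a function of $s$ and $h(x_s)$. Since $P_1$ divides $Z$, it is uniform on $\{0,\dots,P_1-1\}$.

### 2.3 Answering a Query

Define the scales
$$D_j=2^jP_1/K\quad(0\le j\le k),\qquad D_{k+1}=P_2,\qquad D_{k+2}=P_3.$$
At time $t$, put $\tau_j=\max\{0,\,D_j(\lfloor t/D_j\rfloor-1)\}$ and $\tau_{k+3}=0$. These numbers are nonincreasing in $j$, and $t-\tau_j<2D_j$ for $j\le k+2$.

Positions in $(\tau_0,t]$ are *fresh*. Positions in $(\tau_{j+1},\tau_j]$ form *class $j$*, and have age at least $D_j$. Table 1 assigns a weight $a_s$ to each position. Every nonzero weight uses a credit that has been computed by time $t$.

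| Position $s$ | Weight $a_s$ | Number of positions |
|---|---|---|
| fresh | $K\,c_s^1\,\mathbf 1[h(x_s)<Z/K]$ | less than $2D_0$ |
| class $j\le k$ | $(P_1/D_j)\,c_s^1\,\mathbf 1[d_s<D_j]$ | less than $2D_{j+1}$ |
| class $k+1$ | $c_s^2$ | less than $2P_3$ |
| class $k+2$ | $c_s^3$ | at most $N$ |

*Table 1: Weights at time $t$.*

Let $\hat R(y)=\sum_{s\le t,\ x_s\le y}a_s$. We estimate the count by $\hat R(\infty)$. For a quantile we return the smallest $y$ with $\hat R(y)\ge\phi\hat R(\infty)$, or $x_1$ if $\hat R(\infty)=0$.

**LEMMA 2.** *For every fixed $y$, including $\infty$, the estimate $\hat R(y)$ has mean $\mathrm{rank}(y)$ and variance $O(P_1\log K)$.*

**PROOF.** Each weight has the form $c_sI_s/p_s$. Here $c_s$ is a credit, and $I_s$ is an indicator of mean $p_s$ determined by $s$ and $h(x_s)$. Only first occurrences contribute, and their keys are distinct.

Condition on $h$ and apply Lemma 1. For first occurrences $s\ne s'$, this gives $\mathbf E\,a_s=1$ and
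$$\mathbf E\,a_sa_{s'}=\mathbf E[I_sI_{s'}]/(p_sp_{s'})=1.$$
So the estimate is unbiased, and the variances add.

A weight that uses table 1 has variance at most $2/p_s$. The fresh positions thus contribute at most $4P_1$, and each class $j<k$ contributes at most $8P_1$. Class $k$ contributes $O(P_2)=O(P_1\log w)$. Class $k+1$ contributes $O(P_3/w)=O(P_1)$, and class $k+2$ contributes $O(1)$. The claim follows from $K\ge w$. $\square$

**LEMMA 3.** *With probability at least $2/3$, a count or quantile query has error $O(\sqrt{P_1\log K})$.*

**PROOF.** Let $n=|S_t|$ and $e=C\sqrt{P_1\log K}$ for a large constant $C$. Put $r^-=\lceil\phi n-2e\rceil-1$ and $r^+=\lceil\phi n+2e\rceil$. Let $y^-$ and $y^+$ be the keys with these ranks, when they exist.

By Chebyshev's inequality, with probability at least $0.9$ the estimate is within $e$ at $y^-$, $y^+$ and $\infty$. Then $\hat R(y^-)<\phi\hat R(\infty)\le\hat R(y^+)$. The function $\hat R$ is nondecreasing and jumps only at keys of $S_t$. So the returned key has rank in $(r^-,r^+]$. If $y^-$ or $y^+$ does not exist, the corresponding bound is automatic. If $\hat R(\infty)=0$, then $n\le e$ and any key is acceptable. $\square$

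### 2.4 Performance

We use two standard bounds. Sorting $n\le N$ records takes $O(1+(n/B)\log_{M/B}N)$ I/Os [1]. A sequence of $O(N)$ insertions and minimum extractions in a priority queue takes $O((N/B)\log_{M/B}N)$ I/Os [2]. We hold each queue's minimum in memory, so inspecting it is free.

**LEMMA 4.** *The method can be implemented in $M$ words with amplification $O(\lambda)$. A count takes no I/O and a quantile takes $O(w^3)$ I/Os.*

**PROOF.** *Tables and queues.* Table $i$ is scanned once per $P_i$ arrivals, at $O(N\log\rho_i/(wB))$ I/Os per scan. The total is $O(\lambda N/B)$. The queues meet the same bound by (1). If the eager copy is on disk, it receives $N/K=O(\lambda N/B)$ accesses in expectation.

*Classes.* Round weights to multiples of $1/N$, which changes any sum by at most one. For each $j$, cut time into consecutive intervals of length $D_j$. For each interval, log the keys and nonzero class-$j$ weights of its positions as they become available.

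This list is complete $D_j$ arrivals after its interval ends, which is when it first belongs to class $j$. At that moment, sort it by key, store its prefix sums, and keep its total in memory. Discard it when it leaves class $j$. For $j=k+2$, merge each completed list into one cumulative list.

A position creates at most $\sum_{j\le k}D_j/P_1+2\le4$ entries in expectation. The number of lists is $O(N/D_0)=O(K\lambda w)=O(\lambda N/B)$. There are $O(\lambda)$ cumulative merges, each costing $O(N/B)$. All this work fits in $O(\lambda N/B)$ expected I/Os.

*Fresh positions.* These form at most two intervals of scale $D_0$, one of them possibly incomplete. Store each interval's nonzero fresh weights by the logarithmic method [5]. This uses one buffer and $O(w)$ sorted runs with prefix sums. It costs $O(w/B)$ amortized I/Os for each of at most $N/K$ expected entries.

*Memory and queries.* Only $O(1)$ lists per scale are open at a time, so the buffers take $O(wB)$ words. An eager copy in memory takes $O(M)$ bits. By (1), a constant fraction of memory remains for sorting and the queues.

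Class $j\le k+1$ consists of at most $2D_{j+1}/D_j$ lists. Hence $O(w)$ lists and runs are in use. Their totals give the count. Binary searches in them evaluate $\hat R(y)$ in $O(w^2)$ I/Os. A binary search over the key universe finds the quantile with $O(w)$ evaluations. $\square$

Lemmas 3 and 4 give the upper bound.

**THEOREM 1.** *Under (1), there is an algorithm with amplification $\lambda$ that answers distinct count and distinct quantile queries with error*
$$O\left(\sqrt{\frac{N\log K}{\lambda w}}\right).$$
*Counts take no I/O and quantiles take $O(w^3)$ I/Os.*

## 3 Lower Bounds

In this section $K_q\ge w^2$, and $U=\lfloor N/c_1\rfloor$ for a fixed constant $c_1\ge5$. Our hard streams have at most $2U$ elements. Information is measured in nats.

### 3.1 Two Reductions

**From a disk to a protocol.** Split a stream into a prefix held by Alice and a suffix held by Bob. Alice runs the algorithm on the prefix and sends the memory contents. Bob continues the run. When he needs a block that he has not written, he sends its address and Alice returns its contents. Each such request costs Bob $w$ bits and Alice $Bw$ bits.

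We pad protocols so that each player sends a fixed number of bits. For a deterministic protocol, the inputs that produce a given transcript form a rectangle, that is, a product set.

**From medians to counts.**

**LEMMA 5.** *An algorithm for the distinct median with error $E<U/2$ gives one for the distinct count with error $2E$, on streams of at most $2U$ keys from $[N^2]$. The I/O bounds are unchanged.*

**PROOF.** First insert $3U$ fixed keys larger than $N^2$. Suppose the input has $n\le2U$ distinct keys. The median rank $(n+3U)/2$ exceeds $n$ by at least $U/2$. A correct answer is therefore the $i$th fixed key for some $i$, and $|n+i-(n+3U)/2|\le E$. Output $3U-2i$. $\square$

### 3.2 Detecting a Weak Correlation

Let $0<p<1$, $0<\gamma\le1/2$ and $0\le\theta\le\theta_0$, where $\theta_0$ is a small absolute constant. Consider bits $X,Y$ with
$$\Pr[X=1]=p,\qquad\Pr[Y=1\mid X]=\gamma\big(1+\theta(X-p)\big). \tag{2}$$
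Note that $\Pr[Y=1]=\gamma$. All constants in this subsection are absolute.

**LEMMA 6.** *Let $R$ be a finite random variable such that each $\Pr[R=r\mid X=x,Y=y]$ is a function of $x$ times a function of $y$. Then*
$$I(X;Y)-I(X;Y\mid R)\le C\theta^2\big(\gamma\,I(X;R\mid Y)+I(Y;R\mid X)\big).$$

**PROOF.** Call the left side $\Delta$. The joint distribution $(T_{xy})$ in (2) satisfies
$$T_{11}T_{00}=(1+\omega)T_{10}T_{01}$$
for some $0\le\omega=O(\theta)$. By the product assumption, every conditional distribution given $R$ satisfies the same equation.

Consider any distribution satisfying this equation, with means $u,v$ and covariance $\kappa$. Write $\bar u=1-u$ and $\bar v=1-v$. The equation says
$$\kappa=\omega(u\bar v-\kappa)(\bar uv-\kappa).$$
Where all four probabilities are nonnegative, the right side is nonincreasing in $\kappa$. So $u$ and $v$ determine the distribution.

A solution is $\kappa=z\,u\bar uv\bar v$, where
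$$z=\omega(1-z\bar uv)(1-zu\bar v).$$
For small $\omega$, the implicit function theorem gives such a $z$ on all of $[0,1]^2$. It has the form $z=\omega\tilde z(u,v,\omega)$ with $\tilde z$ smooth, and $|z|\le1/2$. The resulting probabilities are nonnegative, so this is the distribution in question.

Let $\chi(s)=(1+s)\ln(1+s)-s$, which is $s^2$ times a smooth function. The mutual information of the distribution is
$$uv\,\chi(z\bar u\bar v)+u\bar v\,\chi(-z\bar uv)+\bar uv\,\chi(-zu\bar v)+\bar u\bar v\,\chi(zuv).$$
Every term has a factor $\omega^2v$. So the sum equals $\omega^2v\,\psi(u,v)$, where $\psi$ and its first two derivatives are bounded uniformly in $\omega$.

Write $v\psi=\gamma\psi+(v-\gamma)\psi$ and expand around $(p,\gamma)$. The difference between $v\psi$ and its linear approximation is
$$O\big(\gamma(u-p)^2+(v-\gamma)^2+|u-p|\,|v-\gamma|\big). \tag{3}$$
Let $d$ denote binary relative entropy. We have $d(u\|p)\ge2(u-p)^2$ and $d(v\|\gamma)\ge(v-\gamma)^2/(2\max\{v,\gamma\})$.

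If $v\le2\gamma$, the last term of (3) is at most $\gamma(u-p)^2+(v-\gamma)^2/(4\gamma)$. If $v>2\gamma$, it is at most $v-\gamma\le4d(v\|\gamma)$. In both cases, (3) is $O(\gamma\,d(u\|p)+d(v\|\gamma))$.

Now let $u,v$ be the conditional means given $R$. Their averages are $p,\gamma$, so the linear terms vanish on average. Hence
$$\Delta\le O(\theta^2)\big(\gamma I(X;R)+I(Y;R)\big).$$
By the chain rule, $I(X;R)=I(X;R\mid Y)+\Delta$ and $I(Y;R)=I(Y;R\mid X)+\Delta$. For small $\theta_0$, the terms in $\Delta$ can be moved to the left side. $\square$

**LEMMA 7.** *Under $\mathbb P$, let the pairs $(X_i,Y_i)$ be independent copies of (2). Under $\mathbb Q$, let the vectors $X$ and $Y$ have the same marginals but be independent. Suppose that in a deterministic protocol, Alice holds $X$ and sends $a$ bits, and Bob holds $Y$ and sends $b$ bits. Then the transcript $\Pi$ satisfies*
$$\mathrm{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi)\le C\theta^2(\gamma a+b).$$

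**PROOF.** All mutual information is taken under $\mathbb P$. By the chain rule,
$$I(X;Y)=\mathrm{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi)+\mathbf E_{\mathbb P}\,\mathrm{KL}(\mathbb P_{XY\mid\Pi}\|\mathbb Q_{XY\mid\Pi}).$$
By the rectangle property, $\mathbb Q_{XY\mid\Pi}$ is a product distribution. So the last term is at least $I(X;Y\mid\Pi)$.

Put $R_i=(\Pi,X_{<i},Y_{>i})$. The chain rule gives $I(X;Y\mid\Pi)\ge\sum_iI(X_i;Y_i\mid R_i)$. Therefore
$$\mathrm{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi)\le\sum_i\big(I(X_i;Y_i)-I(X_i;Y_i\mid R_i)\big).$$

Given $X_{\le i}$ and $Y_{\ge i}$, the remaining inputs $X_{>i}$ and $Y_{<i}$ are independent, and their laws do not depend on $(X_i,Y_i)$. Together with the rectangle property, this shows that Lemma 6 applies to $R_i$.

Finally, since the coordinates are independent,
$$\sum_iI(X_i;R_i\mid Y_i)\le\sum_iI(X_i;\Pi\mid X_{<i},Y)=I(X;\Pi\mid Y)\le a.$$
In the same way, $\sum_iI(Y_i;R_i\mid X_i)\le b$. $\square$

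### 3.3 The Hard Streams

Fix an algorithm for the distinct count. For a small constant $c>0$ and $1\le j\le L$, set
$$L=\left\lfloor\log_4\frac{K_q}w\right\rfloor,\quad\delta_j=\frac{4^{j-L}}{\lambda w},\quad\gamma_j=1-e^{-\delta_j},\quad\alpha=\frac c{\sqrt{L\lambda wN}},\quad\theta_j=\frac\alpha{\gamma_j}.$$
Then $L=\Theta(\log K_q)$, which tends to infinity with $N$. Also $\delta_j/2\le\gamma_j\le\delta_j$ and $\delta_j\ge4^j/(\lambda K_q)$. The last inequality gives
$$\delta_j\ge1/B,\qquad\lambda N\delta_j\ge4^j(M+qB). \tag{4}$$
Multiplying these gives $\lambda N\delta_j^2\ge1$, so every $\theta_j$ is $o(1)$.

**The neutral stream.** Each key $x\in[U]$ gets an independent fair bit $X_x$. The first phase inserts the keys with $X_x=0$ in increasing order. In the second phase, every key has an independent exponential clock of rate one, and is inserted when its clock rings. A key is *waiting* until it has been inserted in the second phase.

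We query at a clock time $\tau\in[1/2,1]$. Immediately before $\tau$ come consecutive *epochs* $L,L-1,\dots,1$, where epoch $j$ has length $\delta_j$. Their total length is $o(1)$. Epoch $j$ selects each waiting key independently with probability $\gamma_j$, and inserts the selected keys in uniformly random order.

**The query time.** Give epoch $j$ a *budget* of $u_j=1200\lambda N\delta_j/B$ I/Os, and give the query a budget of $100q$.

Let $\mu$ be the measure on $[0,1]$ that records the second phase's I/Os at their clock times. Its expected mass is at most $\lambda N/B$. The Hardy–Littlewood maximal inequality states that
$$\{\tau:\ \mu([\tau-s,\tau])>\Lambda s\text{ for some }s>0\}$$
has length at most $3\mu([0,1])/\Lambda$. Take $\Lambda=600\lambda N/B$. A uniform $\tau\in[1/2,1]$ lies in this set with probability at most $0.01$, and epoch $j$ lies inside $[\tau-2\delta_j,\tau]$.

The query exceeds its budget with probability at most $0.01$, by Markov's inequality. We can therefore fix $\tau$ so that the neutral stream respects all budgets with probability at least $0.98$.

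**The biased stream.** This agrees with the neutral stream until epoch $L$ begins. Epoch $j$ then selects a waiting key $x$ with probability
$$\gamma_j\big(1+\theta_j(X_x-p_j)\big).$$
Here $p_j$ is the probability, in the biased stream, that $X_x=1$ given that $x$ is waiting at the start of epoch $j$. Thus $p_L=1/2$. Every $p_j$ lies in $(0,1/2]$, since keys with $X_x=1$ leave faster. In both streams, each key occurs at most twice.

**LEMMA 8.** *Suppose the algorithm has error $E\le UL\alpha/100$. Then there is an integer $\zeta$, determined before epoch $L$, with the following property. Let $F$ indicate that all budgets are respected and the answer is at most $\zeta$. Then*
$$\mathbf E_{\rm neutral}F-\mathbf E_{\rm biased}F\ge1/4.$$

**PROOF.** At the start of epoch $L$, let $n_0$ be the distinct count, and let $n_1$ be the number of waiting keys with $X_x=1$. Each key is of this kind with probability at least $1/(2e)$. So $n_1\ge U/8$ with probability $1-o(1)$.

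The final count is $n_0+\mathrm{Bin}(n_1,\pi)$ in the neutral stream and $n_0+\mathrm{Bin}(n_1,\pi')$ in the biased stream, where
$$\pi=1-\prod_j(1-\gamma_j),\qquad\pi'=1-\prod_j\big(1-\gamma_j-\alpha(1-p_j)\big).$$
We have $\sum_j(\gamma_j+\alpha)=O(1/(\lambda w))=o(1)$. It follows that $\pi'-\pi\ge L\alpha/4$, and that both binomials have standard deviation $O(\sqrt{N/(\lambda w)})=o(UL\alpha)$.

Let $\zeta=\lfloor n_0+n_1(\pi+\pi')/2\rfloor$. With probability $1-o(1)$, the neutral count is below $\zeta-E$ and the biased count is above $\zeta+E$. Hence
$$\mathbf E_{\rm neutral}F\ge2/3-0.02-o(1),\qquad\mathbf E_{\rm biased}F\le1/3+o(1).\qquad\square$$

### 3.4 Combining the Epochs

Put $\eta=1/(40\sqrt L)$. Lemma 7 will show that biasing one epoch changes $\mathbf EF$ by $O(\eta)$. Adding $L$ such bounds is too wasteful. Instead, we charge each change to a variance, and show that the variances have a bounded sum. To make these variances visible to a short protocol, we let the future branch.

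Let $\sigma_j$ be the complete state before epoch $j$. It includes $X$, the stream so far and the algorithm's random string. Let $\sigma_0$ be the state at the query, which determines $F$. Define random values in $[0,1]$ recursively:

- $H_0(\sigma_0)=F$.
- To sample $H_j(\sigma_j)$, run a neutral epoch $j$ to reach $\sigma_{j-1}$. Then average two independent samples of $H_{j-1}(\sigma_{j-1})$.
- To sample $H'_j(\sigma_j)$, do the same with a biased epoch $j$. The later epochs remain neutral.

From now on, $\sigma_j$ is drawn from the biased stream. Put
$$m_j=\mathbf EH_j,\qquad s_j=\mathbf EH_j^2,\qquad v_j=\mathbf E\,\mathrm{Var}(H_j\mid\sigma_j).$$
Then $m_L=\mathbf E_{\rm neutral}F$, $m_0=\mathbf E_{\rm biased}F$ and $v_0=0$. Averaging two independent samples preserves the conditional mean and halves the conditional variance. Therefore
$$\mathbf EH'_j=m_{j-1},\qquad\mathbf E(H'_j)^2=s_{j-1}-v_{j-1}/2. \tag{5}$$

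**LEMMA 9.** *If $c$ is small enough, then for $1\le j\le L$,*
$$|\mathbf EH'_j-m_j|\le2\eta\sqrt{v_j}+3\eta^2,\qquad|\mathbf E(H'_j)^2-s_j|\le4\eta\sqrt{v_j}+5\eta^2.$$

**PROOF.** Let $W$ be the set of waiting keys before epoch $j$. Make the following public:

- the algorithm's random string;
- the second phase so far;
- the bits of $X$ outside $W$;
- fresh randomness for ordering selected keys and generating neutral epochs.

Keys evolve independently. So, given the public data, the bits $(X_x)_{x\in W}$ are independent with mean $p_j$. Alice holds these bits, and hence knows $\sigma_j$. Bob holds the indicator vector of the keys selected in epoch $j$. A biased epoch gives the distribution $\mathbb P$ of Lemma 7, and a neutral epoch gives $\mathbb Q$.

Alice sends the memory contents, the value $\zeta$, and whether an earlier budget was exceeded. She also sends a number $\tilde m\in[0,1]$ within $\eta$ of $\mathbf E[H_j\mid\sigma_j]$. This takes $O(Mw)$ bits.

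Bob simulates the whole branching experiment as in Section 3.1, keeping separate writes for each branch. He can generate the later epochs because neutral selection does not depend on $X$. If a branch is about to exceed a budget, he stops it and assigns it the value zero. He announces the final average, which takes $j+1$ bits.

The experiment contains $2^{j-i}$ copies of epoch $i$ and $2^j$ queries. By (4), the number of block requests is at most
$$\sum_{i\le j}2^{j-i}u_i+100\cdot2^jq=O(\lambda N\delta_j/B).$$
Using (4) again, Alice sends $a=O(\lambda wN\delta_j)$ bits, and Bob sends $b=O(\lambda wN\delta_j/B)=O(\lambda wN\delta_j^2)$ bits. Apply Lemma 7 and average over the public data. For small $c$,
$$\mathrm{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi)=O(\theta_j^2\delta_j^2\lambda wN)=O(c^2/L)\le\eta^2.$$

Relative entropy bounds $\sum_\Pi(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$ from above. Write
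$$\mathbb P-\mathbb Q=2\sqrt{\mathbb Q}\,(\sqrt{\mathbb P}-\sqrt{\mathbb Q})+(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2.$$
By Cauchy–Schwarz, every function $\varphi$ of the transcript with $|\varphi|\le1$ satisfies
$$|\mathbf E_{\mathbb P}\varphi-\mathbf E_{\mathbb Q}\varphi|\le2\eta\sqrt{\mathbf E_{\mathbb Q}\varphi^2}+\eta^2. \tag{6}$$

Bob's output $H$ is distributed as $H'_j$ under $\mathbb P$ and as $H_j$ under $\mathbb Q$. The value $\tilde m$ has the same law under both, and $\mathbf E_{\mathbb Q}(H-\tilde m)^2\le v_j+\eta^2$. Apply (6) first to $\varphi=H-\tilde m$. Then apply it to $\varphi=H^2-\tilde m^2$, using $|H^2-\tilde m^2|\le2|H-\tilde m|$. $\square$

**LEMMA 10.** $|m_L-m_0|<1/8$.

**PROOF.** Let $V=\sum_{j=1}^Lv_j$. By (5) and Lemma 9,
$$v_{j-1}/2\le s_{j-1}-s_j+4\eta\sqrt{v_j}+5\eta^2.$$
Sum over $j$. The second moments telescope to at most one, and $\sum_j\sqrt{v_j}\le\sqrt{LV}$. Since $v_L\le1/4$,
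$$V/2\le9/8+\sqrt V/10+1/320.$$
Hence $V\le4$. By (5) and the first inequality of Lemma 9,
$$|m_L-m_0|\le2\eta\sqrt{LV}+3L\eta^2\le1/10+3/1600<1/8.\qquad\square$$

Lemmas 8 and 10 contradict each other unless $E>UL\alpha/100=\Omega(\sqrt{LN/(\lambda w)})$. Together with Lemma 5, this proves the lower bound.

**THEOREM 2.** *If $K_q\ge w^2$, every randomized algorithm for the distinct count or the distinct median, with amplification $\lambda$ and query cost $q$, has error*
$$\Omega\left(\sqrt{\frac{N\log K_q}{\lambda w}}\right).$$
*For the count, this holds even on streams over $[U]$ in which each key occurs at most twice.*

### 3.5 Deterministic Algorithms

The guarantees of [21] are deterministic. For distinct keys, determinism limits us to the accuracy of periodic merging.

**THEOREM 3.** *If $K_q\ge w^2$, every deterministic algorithm for the distinct count or the distinct median has error $\Omega(N/\lambda)$. Under (1), error $O(N/\lambda)$ is achievable for counts and all quantiles, with query cost at most one.*

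**PROOF.** For the upper bound, sort each group of $\Theta(N/\lambda)$ arrivals and merge it into a sorted, deduplicated array. Answer from the array, using $x_1$ as the quantile while the array is empty.

For the lower bound, it suffices by Lemma 5 to consider counts. Let $D=\lfloor cU/\lambda\rfloor$ for a small constant $c$. Note that $N/\lambda\ge K_q^2$, so $w=o(D)$.

Choose $z\in[N]^U$ uniformly. Insert the $U$ keys $(i,z_i)$ in order of $i$, and then insert them again in an independent random order. Some window of $D$ arrivals in the first half of the repetition costs $O(\lambda D/B)$ I/Os in expectation. Fix the order of the indices before this window so that the bound still holds.

The window's index sequence $Y$ is now sampled without replacement from at least $U/2$ indices, independently of $z$. With probability at least $3/4$, the window costs at most some $u=O(\lambda D/B)$.

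Alice holds $z$, and Bob holds the window's keys. Bob simulates the window and a query, and announces the answer. He announces failure if the window exceeds $u$ I/Os. Since $K_q\ge w^2$, the numbers of bits sent by Alice and Bob are
$$a=O\big((M+(u+q)B)w\big)=O(c+1/K_q)\,Uw,\qquad b=O((u+q+1)w)=o(D).$$
For small $c$, we have $2^{a+b}\le N^{U/50}$.

Let $A(\Pi)$ be Alice's side of the rectangle of transcript $\Pi$. Call $z'$ *far* from $z$ if the two agree in at most $U/32$ coordinates.

First fix $Y$. The transcript is then a function of $z$ with at most $N^{U/50}$ values. So with probability at least $7/8$, we have $|A(\Pi)|\ge N^{49U/50}/8$. At most $2^UN^{31U/32}$ vectors are not far from $z$. Hence, in this event, $A(\Pi)$ contains a vector far from $z$.

Next fix $z$. At most $2^b$ transcripts can occur. For each, choose a far vector $z'\in A(\Pi)$ if there is one. For a fixed far vector, the probability that at least half of $Y$ lies where $z'$ agrees with $z$ is at most $2^D16^{-D/2}=2^{-D}$. By a union bound, this happens for some chosen vector with probability at most $2^{b-D}=o(1)$.

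So there exist $z$, $Y$ and $z'\in A(\Pi)$ such that $\Pi$ does not report failure, and $z'$ differs from $z$ on more than $D/2$ indices of $Y$. Keep Bob's keys and replace Alice's input by $z'$. The answer stays the same, but the distinct count rises from $U$ to more than $U+D/2$. Thus $E\ge D/4$. $\square$

## 4 Other Aggregates

Let $g:\mathbb N\to\mathbb R$ satisfy $g(0)=0$, and let $G=\sum_xg(f_x)$. If $g$ is linear, one counter gives $G$ exactly. Every other choice is subject to the square-root lower bound.

**THEOREM 4.** *(a) Let $g$ be fixed and nonlinear. If $K_q\ge w^2$, every algorithm for $G$ has error $\Omega_g(\sqrt{N\log K_q/(\lambda w)})$.*

*(b) Suppose $|g(i+1)-g(i)|\le1$ for $0\le i<N$. Assume (1), $\lambda\ge c_0w^2$ and $B\le\sqrt N$. Then $G$ can be maintained with amplification $\lambda$, query cost zero and error $O(w^{7/2}\sqrt{N/\lambda})$.*

**PROOF.** (a) Choose $i$ with $\kappa=g(i+2)-2g(i+1)+g(i)\ne0$, and take $c_1\ge i+5$. Insert every key of $[U]$ exactly $i$ times. Follow this by a stream over $[U]$ with $t$ elements and $n$ distinct keys, each occurring at most twice. Then
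$$G=Ug(i)+t\big(g(i+1)-g(i)\big)+(t-n)\kappa.$$
Error $E$ for $G$ thus gives error $E/|\kappa|$ for $n$, and Theorem 2 applies. Storing $t$ takes one more word, which affects only the constants in its proof.

(b) Let $\xi=\lambda/w^2$, and let $D=\Theta(w^2\sqrt{N/\lambda})$ be a power of two. Let $h$ be a pairwise independent hash function from keys to $\{0,\dots,2^w-1\}$.

Consider dyadic time intervals $I$ of length at least $D$, and let $f_I(x)$ be the frequency of $x$ in $I$. When $I$ ends, store for each $0\le l\le\log_2N$ the list
$$\mathcal L_{I,l}=\{(x,f_I(x)):f_I(x)\ge2^l\},$$
sorted by $(h(x),x)$. It has at most $|I|/2^l$ entries. We sort the shortest intervals and merge children to form longer ones. This costs $O(wN/B+wN/D)$ I/Os in total.

When $I$ ends, we also estimate the change in $G$ during $I$. The prefix before $I$ is a union of at most $w$ stored intervals $J$. Put
$$r(x)=f_I(x),\qquad e_l(x)=\sum_Jf_J(x)\,\mathbf 1[f_J(x)\ge2^l].$$
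Then $e_0$ is the frequency in the prefix, and $e_l=0$ when $2^l>N$. Also $0\le e_l-e_{l+1}\le w2^{l+1}$. By telescoping, the change in $G$ is
$$\sum_xg(r(x))+\sum_l\sum_xd_l(x),$$
where
$$d_l=\big[g(e_l+r)-g(e_l)\big]-\big[g(e_{l+1}+r)-g(e_{l+1})\big].$$
Bounded increments give $|d_l|\le2\min\{r,w2^{l+1}\}$. Therefore $\sum_xd_l(x)^2\le8w2^l|I|$.

Compute $\sum_xg(r(x))$ from $\mathcal L_{I,0}$. For each $l$, round $\min\{1,\xi2^l|I|/N\}$ up to a power of two, $p_l$. Estimate $\sum_xd_l(x)$ by summing $d_l(x)/p_l$ over the keys with $h(x)<p_l2^w$. This estimate is unbiased, with variance at most $8wN/\xi$.

To compute it, merge the corresponding prefixes of $\mathcal L_{I,0}$ and of the lists $\mathcal L_{J,l}$. These contain at most $|I|+p_lN/2^l=O(\xi|I|)$ entries in expectation. So the cost is $O(\xi|I|/B+w)$ I/Os. Summing over $l$ and $I$, and using $B\le\sqrt N$, gives
$$O(w^2\xi N/B+w^2N/D)=O(\lambda N/B).$$
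As before, dividing $\lambda$ by a constant gives amplification $\lambda$.

At any time, all but fewer than $D$ elements are covered by at most $w$ completed intervals. Keep their estimates in memory and return the sum. The omitted elements change $G$ by less than $D$. The sum has $O(w^2)$ random terms, each with standard deviation $O(\sqrt{w^3N/\lambda})$. The triangle inequality for standard deviations and Chebyshev's inequality complete the proof. $\square$

The empirical entropy at time $t$ is $\ln t-G/t$ for $g(i)=i\ln i$. The increments of this function are $O(\log N)$, so part (b) applies after scaling. Under the assumptions of both parts, the optimal error for $t$ times the entropy is therefore $\sqrt{N/\lambda}$ up to logarithmic factors.

## 5 Conclusion

In the range of parameters stated in Section 1.2, the tradeoff among accuracy, memory and disk accesses is now known up to constant factors for distinct counts and distinct quantiles. Randomized error is governed by $\sqrt{N/\lambda}$, with memory and block size entering only through a logarithm. Deterministic error is governed by $N/\lambda$.

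Several cases remain open. Our lower bounds stop at $K_q=w^2$, so they do not describe the approach to one I/O per element. Our randomized guarantees assume that the stream does not depend on earlier answers. Theorem 4 leaves a logarithmic gap, and it gives no matching upper bound for aggregates with large increments, such as the self-join size.
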